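# A short proof of the weak Pareto minimal property for anisotropic regularization on boxes lying in an orthant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous $\mathbf P_0$-function on $R^n$ and let $K$ be a box contained in a closed orthant. We prove by a comparison of signs that every limit of anisotropically regularized solutions of $\mathrm{BVI}(f,K)$, as the parameter tends to zero, is a weak Pareto minimal solution with respect to $K$. Sznajder (2003) stated this for boxes with nonempty interior whose sides each have a finite endpoint, assuming that the regularized solutions are interior points. That statement is false for some boxes. We determine the boxes for which it is true and prove it for all of them, without the interiority assumption.

*Keywords:* Box variational inequality; $\mathbf P_0$-function; Anisotropic regularization; Weak Pareto minimality

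## 1. Introduction

Let $f:R^n\to R^n$ be continuous and let $K=K_1\times\cdots\times K_n$ be a box, that is, a product of nonempty closed intervals, possibly unbounded. The box variational inequality $\mathrm{BVI}(f,K)$ asks for a point $x\in K$ with
$$\langle f(x),z-x\rangle\ge 0\quad\text{for all } z\in K. \tag{1.1}$$
We write $\mathrm{SOL}(f,K)$ for its solution set. The case $K=R^n_+$ is the nonlinear complementarity problem. We call $f$ a $\mathbf P_0$-function if, whenever $x\ne y$, some index $i$ satisfies
$$x_i\ne y_i\quad\text{and}\quad (x_i-y_i)[f_i(x)-f_i(y)]\ge 0. \tag{1.2}$$

Tikhonov regularization replaces $f(x)$ by $f(x)+\varepsilon x$. For $\mathbf P_0$-functions it was analyzed by Facchinei and Kanzow [1] on $R^n_+$ and by Ravindran and Gowda [3] on boxes. Sznajder and Gowda [5] proved that, on $R^n_+$, limits of regularized solutions as $\varepsilon\to0$ are weak Pareto minimal in the solution set. Tseng [6] studied limit points under more general perturbations, and Zhao and Li [7] have a related theorem for a homotopy trajectory of semimonotone problems.

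Sznajder [4] replaced $\varepsilon x$ by a diagonal term $g(x,\boldsymbol\varepsilon)$ with a vector parameter, subject to a condition (κ) recalled in Section 3. Writing $x(\boldsymbol\varepsilon)$ for the regularized solution, consider the following assertion about a box $K$.

> **(S)** For every continuous $\mathbf P_0$-function $f$ and every $g$ satisfying (κ): if $\boldsymbol\varepsilon^k\to0$, $x(\boldsymbol\varepsilon^k)\to x^*$, and $x(\boldsymbol\varepsilon^k)\in\operatorname{int}K$ for all $k$, then $x^*$ is a weak Pareto minimal element of $\mathrm{SOL}(f,K)$ with respect to $K$.

Theorem 4.1 of [4] claims (S) whenever $\operatorname{int}K\neq\emptyset$ and each $K_i$ has a finite endpoint. **In that generality the claim is false:** it fails for $K=[-1,\infty)$ (Example 4.2). The most that can be done is to prove it for every box for which it holds, and this note does so.

Our main theorem treats the boxes with $0\notin\operatorname{int}K_i$ for all $i$, which are the boxes lying in a closed orthant. They include the standard position $K\subseteq R^n_+$ in which the argument of [4] is carried out. Proposition 4.3 shows that the only other boxes with nonempty interior satisfying (S) are those in which every point of $K$ is already weak Pareto minimal.

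The idea of comparing a regularized solution with a supposed dominating solution comes from [4], which extends [5], and we claim nothing new for Tikhonov regularization on $R^n_+$. The proof in [4] changes variables, uses interiority to turn the regularized problem into an equation, and applies the $\mathbf P$-property of the regularized function. We omit all three steps. Instead, we add the two variational inequalities in each coordinate and contradict (1.2) for $f$ itself. This takes a few lines, uses only the definitions, and allows the regularized solutions to lie on the boundary.

## 2. Preliminaries

We use the notion of minimality from [4, Definition 2.4].

**Definition 2.1.** A point $x^*$ of a set $S\subseteq R^n$ is a *weak Pareto minimal element* of $S$ with respect to $K$ if $(x^*-\operatorname{int}K)\cap S=\emptyset$, that is, if no $y\in S$ satisfies $x^*-y\in\operatorname{int}K$.

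On a box, a variational inequality holds in each coordinate separately. For any $h:R^n\to R^n$,
$$x\in\mathrm{SOL}(h,K),\ y\in K\quad\Longrightarrow\quad (x_i-y_i)\,h_i(x)\le0\ \text{ for every } i. \tag{2.1}$$
To see this, take as the test point $z$ in (1.1) the vector $x$ with its $i$th entry replaced by $y_i$.

## 3. Properties of the regularized problem

As in [4], a continuous map
$$g(x,\boldsymbol\varepsilon)=(g_1(x_1,\varepsilon_1),\dots,g_n(x_n,\varepsilon_n)),\qquad x\in R^n,\ \boldsymbol\varepsilon\in R^n_{++},$$
satisfies *condition* (κ) if, for every $i$ and every $\varepsilon>0$,

- (a) $t\mapsto g_i(t,\varepsilon)$ is strictly increasing;
- (b) $g_i(0,\varepsilon)=0$, and $g_i(t,\eta)\to0$ as $(t,\eta)\to(t^*,0)$, for each $t^*\in R$;
- (c) $g_i(t,\varepsilon)\to\pm\infty$ as $t\to\pm\infty$.

By (a) and (b),
$$g_i(t,\varepsilon)\ \text{ has the same sign as }\ t. \tag{3.1}$$
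The *anisotropic regularization* of $f$ is $f_{\boldsymbol\varepsilon,g}:=f+g(\cdot,\boldsymbol\varepsilon)$.

The next fact is [4, Corollary 3.4]. For the main theorem it serves only to justify the notation $x(\boldsymbol\varepsilon)$, since the proof of that theorem applies to any convergent sequence of regularized solutions. We include a proof for completeness. It combines the classical existence argument on compact sets (see [2]) with the subsequence device of [1,3].

**Proposition 3.1.** *Let $K$ be a box, $f$ a continuous $\mathbf P_0$-function, and $g$ a map satisfying (κ). For each $\boldsymbol\varepsilon\in R^n_{++}$, the problem $\mathrm{BVI}(f_{\boldsymbol\varepsilon,g},K)$ has exactly one solution $x(\boldsymbol\varepsilon)$.*

**Proof.** Put $h=f_{\boldsymbol\varepsilon,g}$. If $x\ne y$ were two solutions, then (2.1) and (a) would give
$$(x_i-y_i)[f_i(x)-f_i(y)]\le-(x_i-y_i)[g_i(x_i,\varepsilon_i)-g_i(y_i,\varepsilon_i)]<0$$
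whenever $x_i\neq y_i$, contrary to (1.2).

For existence, fix $a\in K$ and let $\Pi_m$ be the Euclidean projection onto the compact box $K^m=K\cap(a+[-m,m]^n)$. By Brouwer's theorem, the map $x\mapsto\Pi_m(x-h(x))$ has a fixed point $x^m\in K^m$, and such a point solves $\mathrm{BVI}(h,K^m)$. Every accumulation point of $\{x^m\}$ solves $\mathrm{BVI}(h,K)$, so it suffices to show that this sequence is bounded.

Suppose it is not. Along a subsequence, $|x^m_i|\to\infty$ for $i$ in a nonempty set $J$, while the other coordinates stay bounded. Let $y^m$ agree with $a$ on $J$ and with $x^m$ off $J$. Then $\{y^m\}$ and $\{f(y^m)\}$ are bounded. By (1.2), along a further subsequence one index $i\in J$ satisfies $(x^m_i-a_i)[f_i(x^m)-f_i(y^m)]\ge0$. Together with (2.1) on $K^m$, this yields
$$(x^m_i-a_i)\,[f_i(y^m)+g_i(x^m_i,\varepsilon_i)]\le(x^m_i-a_i)\,h_i(x^m)\le0 .$$
By (c), the left side tends to $+\infty$, a contradiction. $\square$

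## 4. Weak Pareto minimal property

We now state and prove the main theorem.

**Theorem 4.1.** *Let $K=K_1\times\cdots\times K_n$ be a box with $0\notin\operatorname{int}K_i$ for every $i$. Let $f$ be a continuous $\mathbf P_0$-function and let $g$ satisfy (κ). If $\boldsymbol\varepsilon^k\to0$ in $R^n_{++}$ and $x(\boldsymbol\varepsilon^k)\to x^*$, then $x^*$ is a weak Pareto minimal element of $\mathrm{SOL}(f,K)$ with respect to $K$.*

**Proof.** By (b), $g(x(\boldsymbol\varepsilon^k),\boldsymbol\varepsilon^k)\to0$. Letting $k\to\infty$ in the inequality defining $x(\boldsymbol\varepsilon^k)$ therefore gives $x^*\in\mathrm{SOL}(f,K)$.

Suppose that $x^*-y\in\operatorname{int}K$ for some $y\in\mathrm{SOL}(f,K)$. Fix $k$ so large that $x:=x(\boldsymbol\varepsilon^k)$ also satisfies $x-y\in\operatorname{int}K$. For each $i$, the interval $K_i$ lies on one side of $0$, contains $y_i$, and has $x_i-y_i$ in its interior. Hence $x_i-y_i\neq0$, and $x_i=(x_i-y_i)+y_i$ has the same sign as $x_i-y_i$. Adding the inequalities (2.1) for the solutions $x$ and $y$, and then using (3.1), we obtain
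$$(x_i-y_i)[f_i(x)-f_i(y)]\ \le\ -(x_i-y_i)\,g_i(x_i,\varepsilon^k_i)\ <\ 0\qquad\text{for every } i. \tag{4.1}$$
This contradicts (1.2). $\square$

The rest of this section concerns the hypothesis on $K$. We first show that it cannot be omitted.

**Example 4.2.** Take $n=1$, $K=[-1,\infty)$, $f\equiv0$ and $g(x,\varepsilon)=\varepsilon x$. Then $x(\varepsilon)=0\in\operatorname{int}K$ for all $\varepsilon>0$, so every hypothesis of [4, Theorem 4.1] holds, with $x^*=0$. But $y=-\tfrac12$ belongs to $\mathrm{SOL}(f,K)=K$, and $x^*-y=\tfrac12\in\operatorname{int}K$. Thus $x^*$ is not weak Pareto minimal with respect to $K$. The same $y$ shows that it is not weak Pareto minimal with respect to $R_+$ either.

The gap in [4] lies in the translation that moves $K$ into $R^n_+$. In this example the translated perturbation is $\varepsilon(x-1)$. It does not vanish at $0$, so it violates (κ), contrary to [4, Lemma 4.2(d)]. Translating $K$ also changes the relation $x^*-y\in\operatorname{int}K$.

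The next result identifies the boxes for which the published statement is correct.

**Proposition 4.3.** *A box $K$ with nonempty interior satisfies (S) if and only if at least one of the following holds:*

- (i) *$0\notin\operatorname{int}K_i$ for every $i$;*
- (ii) *there are no $p,q\in K$ with $p-q\in\operatorname{int}K$.*

*In both cases the assumption $x(\boldsymbol\varepsilon^k)\in\operatorname{int}K$ can be dropped from (S).*

**Proof.** Case (i) is Theorem 4.1. The first paragraph of its proof gives $x^*\in\mathrm{SOL}(f,K)$ for any box, and in case (ii) minimality is then automatic.

Now suppose that both conditions fail. Choose $j$ with $0\in\operatorname{int}K_j$, and $p,q\in K$ with $p-q\in\operatorname{int}K$. After a small perturbation we may assume that $p,q\in\operatorname{int}K$. Choose $\delta>0$ with $\pm\delta\in\operatorname{int}K_j$, and reset $p_j=0$ and $q_j=\delta$. The points $p$, $q$ and $p-q$ remain in $\operatorname{int}K$. Define
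$$f(x)=x-p-\frac{x_j}{\delta}\,(q-p).$$
This is a $\mathbf P_0$-function. Indeed, $f_j\equiv0$, so the index $j$ satisfies (1.2) when $x_j\ne y_j$. When $x_j=y_j$, we have $f(x)-f(y)=x-y$.

Take $g_i(t,\varepsilon)=\varepsilon t$ and $\boldsymbol\varepsilon^k=(1/k,\dots,1/k)$. The point $\frac{k}{k+1}\,p$ is a zero of $f_{\boldsymbol\varepsilon^k,g}$. For large $k$ it lies in $\operatorname{int}K$ and so equals $x(\boldsymbol\varepsilon^k)$. After finitely many terms are discarded, the hypotheses of (S) hold with $x^*=p$. However, $f(q)=0$, so $q\in\mathrm{SOL}(f,K)$, while $p-q\in\operatorname{int}K$. Thus (S) fails. $\square$

On an arbitrary box, the same comparison still gives a form of minimality, measured from the origin.

**Proposition 4.4.** *Let $K$ be any box, and let $f$, $g$, $\boldsymbol\varepsilon^k$ and $x^*$ be as in Theorem 4.1. For every nonzero $y\in\mathrm{SOL}(f,K)$ there is an index $i$ with $y_i\neq0$ and $0\le x^*_i/y_i\le1$.*

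**Proof.** The set
$$C=\bigcup_{i:\,y_i\ne0}\{z\in R^n:\ 0\le z_i/y_i\le1\}$$
is closed and contains $y$. It therefore suffices to show that $x=x(\boldsymbol\varepsilon^k)$ lies in $C$ whenever $x\ne y$. Take $i$ as in (1.2). The first inequality in (4.1) holds on every box, and with (3.1) it gives $(x_i-y_i)x_i\le0$. Thus $x_i$ lies between $0$ and $y_i$. Since $x_i\ne y_i$, we have $y_i\ne0$, and so $x\in C$. $\square$

Finally, the proof of Theorem 4.1 uses only two facts about $g$: the sign condition (3.1) and the convergence $g(x(\boldsymbol\varepsilon^k),\boldsymbol\varepsilon^k)\to0$. It thus applies to any convergent sequence of solutions of perturbed problems with these two properties, even if the perturbation is neither monotone nor coercive.

## References

[1] F. Facchinei, C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, *SIAM J. Control Optim.* 37 (1999) 1150–1161.

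[2] P. Hartman, G. Stampacchia, On some non-linear elliptic differential-functional equations, *Acta Math.* 115 (1966) 271–310.

[3] G. Ravindran, M.S. Gowda, Regularization of $\mathbf P_0$-functions in box variational inequality problems, *SIAM J. Optim.* 11 (2000) 748–760.

[4] R. Sznajder, An application of anisotropic regularization to the existence of weak Pareto minimal points, *J. Math. Anal. Appl.* (2003).

[5] R. Sznajder, M.S. Gowda, On the limiting behavior of the trajectory of regularized solutions of a $\mathbf P_0$-complementarity problem, in: M. Fukushima, L. Qi (Eds.), *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer Academic, 1998, pp. 371–379.

[6] P. Tseng, Error bounds for regularized complementarity problems, in: *Ill-Posed Variational Problems and Regularization Techniques*, Lecture Notes in Econom. and Math. Systems, Vol. 477, Springer, Berlin, 1999, pp. 247–274.

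[7] Y.-B. Zhao, D. Li, On a new homotopy continuation trajectory for nonlinear complementarity problems, *Math. Oper. Res.* 26 (2001) 119–146.
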